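# The exact regularization threshold for Q-learning in convergently non-stationary environments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Stochastic approximation; Regularization

## Abstract

We determine how much regularization Q-learning needs when its features change during learning. Carvalho, Santos and Melo gave a sufficient condition for convergent features and independent samples. We replace it with a condition that is necessary and sufficient for convergence in all environments with a given feature dimension, conditioning and action coverage. The result needs no projection, separation of time-scales or linear independence of the features. It also holds along a single trajectory whose dynamics and behavior policy converge. When none of these components converges, we find the critical ridge weight for bounded iterates as a function of the speed of the features.

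## 1. Introduction

A reinforcement learning agent estimates the value of its actions from observed transitions. In large problems, it usually does so with a linear layer on top of learned features. Two difficulties follow. Q-learning with linear function approximation can diverge [1,17], and the features on which it operates keep changing.

Carvalho et al. [2, Theorem 2] address both difficulties with two regularizers: a weight $\xi$ on the current value and a ridge weight $\eta$. They consider $K$ features of norm at most one, whose second-moment matrix has smallest eigenvalue $\sigma>0$. The features converge on a slower time-scale, the samples are independent, and the weights are projected onto a large ball before being evaluated. For discount factor $\gamma$, they obtain convergence when

$$\xi>\max\{1,\gamma/\sigma\},\qquad 0<\eta<\xi\sigma-\gamma .$$

This condition is costly. Up to scale, $\xi$ replaces the discount factor by $\gamma/\xi$. Since $\sigma\le 1/K$, the effective discount factor must be below $1/K$. Moreover, $\sigma$ is unknown until the features have been learned, and it may be zero.

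In this work, we show that:

1. Along any trajectory on which each action has probability at least $p$, the critical ridge weight for boundedness is the value of a one-dimensional control problem (Theorem 1).
2. In convergent environments, the same problem gives the exact set of pairs $(\xi,\eta)$ that guarantee convergence, boundary included, for every $K$, $\sigma$ and $p$ (Theorem 2, our main result).

For convergent features we solve the control problem in closed form. For example, take two equally likely actions, $\gamma=0.75$ and $\xi=1$. Convergence then holds for all convergent features of norm at most one exactly when $\eta>0.00144\ldots$, whatever their number or rank. The regularization can thus be chosen before the representation is known.

## 2. Background

**Notation.** Norms are Euclidean. We write $\bar v$ for the projection of $v\in\mathbb R^K$ onto the centered ball of radius $\rho\in(0,\infty]$, so $\rho=\infty$ means no projection. We use $0^0=1$ and abbreviate "with probability one" as w.p.1.

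### 2.1. Reinforcement learning

The state space $\mathcal X$ is finite, the action space $\mathcal A$ has $m$ elements, and $\gamma\in(0,1)$. At time $t$, the agent holds features $\phi_t:\mathcal X\times\mathcal A\to\mathbb R^K$. It observes a transition $z_t=(x_t,a_t,x_t')$ and a reward $r_t$. For $\xi\ge1$ and $\eta\ge0$, the regularized Q-learning update of [2] is

$$v_{t+1}=v_t+\alpha_t\Big(r_t+\gamma\max_{a'}\phi_t(x_t',a')^T\bar v_t-\xi\,\phi_t(x_t,a_t)^T\bar v_t\Big)\phi_t(x_t,a_t)-\alpha_t\eta v_t. \tag{1}$$

We assume the following throughout, for a filtration $(\mathcal F_t)$.

**Assumption 1.**

1. The weights $v_t$ and features $\phi_t$ are $\mathcal F_t$-measurable, $\|\phi_t(x,a)\|\le1$, and $(z_t,r_t)$ is $\mathcal F_{t+1}$-measurable.
2. We have $\mathbb E[r_t\mid\mathcal F_t,x_t,a_t]=\bar r_t(x_t,a_t)$, where $\bar r_t$ is $\mathcal F_t$-measurable and $|\bar r_t|\le r_{\max}$. The conditional variances are bounded by a constant.
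3. The learning rates are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

We call the sampling *online* if $x_t$ is $\mathcal F_t$-measurable, $x_t'=x_{t+1}$, and the learning rates are non-increasing.

### 2.2. Convergently non-stationary environments

The next definition combines the two kinds of non-stationarity introduced in [2].

**Definition 1.** An environment is *convergently non-stationary* (a CNE) if, w.p.1, $\phi_t\to\phi$, $\bar r_t\to r$, and one of the following holds.

1. **Offline data.** The law of $z_t$ given $\mathcal F_t$ converges to a law $\nu$.
2. **Online data.** Sampling is online. Given $\mathcal F_t$, we have $a_t\sim\pi_t(\cdot\mid x_t)$ and then $x_{t+1}\sim P_t(\cdot\mid x_t,a_t)$, for $\mathcal F_t$-measurable kernels $\pi_t\to\pi$ and $P_t\to P$. The limiting state chain has a unique stationary law $d$. We set $\nu(x,a,x')=d(x)\pi(a\mid x)P(x'\mid x,a)$.

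All limits may be random. The features may follow any update rule, including one that depends on the weights.

Let $\Sigma=\mathbb E_\nu[\phi(x,a)\phi(x,a)^T]$. The equation that (1) aims to solve is

$$(\xi\Sigma+\eta I)v=\mathbb E_\nu\Big[\big(r(x,a)+\gamma\max_{a'}\phi(x',a')^Tv\big)\phi(x,a)\Big]. \tag{2}$$

**Definition 2.** Let $p\in[0,1)$, and let $\mu$ and $\mu'$ be the laws of $(x,a)$ and $x'$ under $\nu$. We say that $\nu$ is *$p$-covered* if $\mu(x,a)\ge p\,\mu'(x)$ for all $(x,a)$.

Every law is $0$-covered, and a $p$-covered law must have $p\le1/m$. Online data are $p$-covered whenever $\pi(a\mid x)\ge p$ for all $(x,a)$. The number $1/p$ is a one-step concentrability coefficient.

## 3. Related work

For fixed features, Melo et al. [14] and Chen et al. [3] prove convergence when the second moment of the sampled values dominates $\gamma^2$ times that of the greedy values. For fixed features of full rank, their Cauchy–Schwarz argument gives the sufficient conditions $\xi>\gamma/\sqrt p$ and $\xi>\gamma/\sqrt\sigma$. We do not claim those two estimates as new. We determine the whole boundary in $(\xi,\eta)$ and show that it is attained.

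Diddigi et al. [4] use the value penalty $\xi$ for off-policy prediction and leave a tight bound on it open. Ridge penalties are analyzed by Lim and Lee [9] and, with target parameters, by Zhang et al. [20] and Yang et al. [19]. Lee and Lim [8] give a sufficient certificate through the joint spectral radius of matrices built from the features and the model. Such a certificate can be less demanding on a particular instance, but it requires that instance to be known. Our threshold is the best one that holds uniformly over the instances that representation learning may produce.

Meyn [15] and Liu et al. [10] establish boundedness without regularization, for particular softmax-type behavior policies in a stationary Markov decision process. Theorem 1 uses regularization, and allows any exploratory policy and any state process. Other forms of non-stationarity include feudal hierarchies [2,13], drifting affine fixed points [6] and two-time-scale Markovian recursions [11]. Kara [5] treats function approximation for non-Markov processes under ergodicity assumptions.

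Our proofs borrow three classical devices: storage functions from dissipativity theory [18], averaging over windows from Kushner and Clark [7], and the weighted arithmetic–geometric mean inequality behind the Schur test [16]. To our knowledge, the thresholds below and the environments that attain them are new.

## 4. Non-stationary dynamics

We first assume no convergence at all and ask when the iterates stay bounded.

### 4.1. The cost of bootstrapping

Fix a unit direction in weight space. Suppose the sampled feature has magnitude $y$ in this direction, and the largest feature at the next state has magnitude $y'$. The update then expands the direction at rate at most $\gamma yy'-\xi y^2-\eta$. With probability at least $p$, however, the feature of magnitude $y'$ is sampled next and incurs its own penalty. This suggests a control problem discounted by $p$.

For $\zeta,\delta\ge0$, define

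$$g(y,y')=\gamma y\min\{1,y'+\delta\}-\zeta y^2,$$

$$\Lambda_{p,\delta}(\zeta)=\max_{y\in[0,1]^{\mathbb N_0}}(1-p)\sum_{k\ge0}p^k g(y_k,y_{k+1}). \tag{3}$$

Here $\delta$ accounts for the movement of the features between steps. The maximum exists by compactness. It is non-negative, non-increasing in $\zeta$ and $1$-Lipschitz in $\zeta$. We write $\Lambda_p=\Lambda_{p,0}$.

**Proposition 1.** *We have $\Lambda_0(\zeta)=\gamma-\zeta$ for $\zeta\le\gamma/2$, and $\Lambda_0(\zeta)=\gamma^2/(4\zeta)$ otherwise.*

*Let $p>0$. If $\zeta\ge\gamma/\sqrt p$, then $\Lambda_p(\zeta)=0$. Otherwise, set*

$$\theta=\arccos\frac{\zeta\sqrt p}{\gamma},\qquad u_k=p^{-k/2}\,\frac{\sin((k+1)\theta)}{\sin\theta}\quad(k\ge-1),$$

*and let $n$ be the first $k\ge0$ with $u_{k+1}\le u_k$. Then*

$$\Lambda_p(\zeta)=p^n\Big(\gamma-\zeta+\frac{\gamma(1-p)}{2p}\,\frac{u_{n-1}}{u_n}\Big). \tag{4}$$

*For fixed $p$ and $\gamma$, we have $\Lambda_p(\zeta)=\Theta(p^{\pi/\theta})$ as $\zeta\uparrow\gamma/\sqrt p$.*

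**Proof Sketch.** A maximizer follows $u_k/u_n$ until it reaches $1$, and then stays there. A weighted arithmetic–geometric mean inequality certifies that it is optimal. The full proof is in Appendix B.1. □

### 4.2. Example

Problem (3) is realized by a *ladder*, a many-step relative of the $v\to2v$ example of [17].

Take $N\ge1$ and heights $y_k\in[0,1]$, with $y_k=y_N$ for $k\ge N$. The states are $1,\dots,N$, and every reward is $1$.

- The action *climb* is taken with probability $p$ and moves from $k$ to $\min\{k+1,N\}$. Its scalar feature is $\psi(k,\text{climb})=y_k$.
- The other $m-1$ actions, called *resets*, share the remaining probability equally and move to state $1$. Their feature is $\psi(k,\text{reset})=y_0$.

If $m\ge2$ and $p\le1/m$, each action has probability at least $p$. The stationary law is unique because state $1$ is reachable from every state.

Define the *level* $\ell$ of a transition as $0$ for a reset and $k$ for a climb from $k$. In stationarity, level $k<N$ has probability $(1-p)p^k$, and level $N$ has probability $p^N$. The sampled feature is $y_\ell$, and the climb feature at the next state is $y_{\ell+1}$. Hence, for every function $c$,

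$$\mathbb E[c(y_\ell,y_{\ell+1})]=(1-p)\sum_{k\ge0}p^k c(y_k,y_{k+1}). \tag{5}$$

The next theorem shows that ladders are the worst case.

**Theorem 1.** *Consider online sampling such that, w.p.1, $\mathbb P(a_t=a\mid\mathcal F_t)\ge p$ for all $t$ and $a$, and*

$$\limsup_{t\to\infty}\max_{x,a}\|\phi_{t+1}(x,a)-\phi_t(x,a)\|\le\delta .$$

1. *If $\kappa:=\eta-\Lambda_{p,\delta}(\xi)>0$ and $\rho\in(r_{\max}/\kappa,\infty]$, then $\limsup_t\|v_t\|\le r_{\max}/\kappa$ w.p.1, whatever the state process.*
2. *Let $\eta<\Lambda_{p,\delta}(\xi)$, $m\ge2$ and $p\le1/m$. There are a stationary Markov decision process, a stationary policy and deterministic features that satisfy these hypotheses, and for which the unprojected iterates from $v_0=0$ are unbounded w.p.1.*

**Proof Sketch.** The value function of (3) bounds the expansion rate in each direction by $-\kappa$, up to a telescoping term, a martingale difference and a vanishing error. These three terms average out without any mixing assumption. For the converse, we use a ladder whose features alternate by $\delta$. The full proof is in Appendix B.2. □

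### 4.3. Discussion

It follows from (3) that

$$\Lambda_p(\xi)\le\Lambda_{p,\delta}(\xi)\le\min\{\Lambda_p(\xi)+\gamma\delta,\ \gamma^2/(4\xi)\}.$$

Features with vanishing increments therefore have the same threshold as fixed features, even if they move much faster than the weights and never converge. If $\delta\ge1-\gamma/(2\xi)$, the constant sequence $y_k=\gamma/(2\xi)$ attains $\gamma^2/(4\xi)$. At that speed, exploration no longer lowers the threshold.

## 5. Non-stationary features

We now turn to convergence. Fix $K\ge1$, $p\in[0,1)$ and $\sigma\in[0,1/K]$. Call a CNE *$(p,\sigma)$-regular* if, w.p.1, $\nu$ is $p$-covered and $\Sigma\succeq\sigma I$. These conditions concern only the limit, and every CNE is $(0,0)$-regular.

Since $\operatorname{tr}\Sigma\le1$, the eigenvalues of $\Sigma$ then lie in $[\sigma,\bar\sigma]$, where $\bar\sigma=1-(K-1)\sigma$. Define

$$\eta_c=\min_{\zeta\ge0}\Big\{\Lambda_p(\zeta)+\max_{s\in\{\sigma,\bar\sigma\}}(\zeta-\xi)s\Big\}. \tag{6}$$

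The minimum exists because the objective is continuous and tends to infinity. It may be negative.

**Theorem 2.**

1. *Let $\kappa:=\eta-\eta_c>0$ and $\rho\in(r_{\max}/\kappa,\infty]$. In every $(p,\sigma)$-regular CNE, w.p.1, equation (2) has a unique solution $v^*$, this solution satisfies $\|v^*\|\le r_{\max}/\kappa$, and $v_t\to v^*$.*
2. *Let $\eta\le\eta_c$, $m\ge2$ and $p\le1/m$. There is a $(p,\sigma)$-regular CNE with $K$ features and $m$ actions in which the unprojected iterates are unbounded w.p.1 from every initial point. It can be taken offline or, for non-increasing learning rates, online. Unless $\sigma=\eta=0$, it is stationary and (2) has no solution.*

**Proof Sketch.** The storage function behind Theorem 1 shows that the limiting mean update contracts distances at rate $\kappa$. A pathwise stability lemma, applied twice, first removes the projection and then gives convergence. For the converse, we identify (6) as the dual of (3) under a second-moment constraint. We then build a ladder on a maximizer, and show that the first coordinate of its mean update is positive everywhere. The full proof is in Appendix B.3. □

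The threshold has the following special cases, proved in Appendix B.4.

**Corollary 1.**

1. *Without coverage $(p=0)$, we have $\eta_c=\max_{s\in[\sigma,\bar\sigma]}(\gamma\sqrt s-\xi s)$.*
2. *Without a rank condition $(\sigma=0)$, we have $\eta_c=\Lambda_p(\xi)$ in every dimension.*
3. *If $\sigma>0$, then $\eta_c<0$, so that no ridge is needed, exactly when*
$$\xi>\xi_c:=\min_{\zeta\ge0}\{\zeta+\Lambda_p(\zeta)/\sigma\}.$$
*For $p=0$, we have $\xi_c=\gamma/\sqrt\sigma$. For $p>0$, we have $\xi_c\le\gamma/\sqrt p$ and, as $\sigma\to0$ with $p$ and $\gamma$ fixed,*
$$\xi_c=\frac{\gamma}{\sqrt p}\Big(1-\Big(\frac{\pi^2}{2}+o(1)\Big)\frac{\log^2p}{\log^2\sigma}\Big).$$

### 5.1. Examples

**Ridge only.** Let $\xi=1$ and $\sigma=0$. The table gives $\eta_c$, rounded from Proposition 1.

| $\gamma$ | Arbitrary data ($p=0$) | Two equally likely actions ($p=1/2$) |
|---|---|---|
| 0.70 | 0.1225 | 0 |
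| 0.75 | 0.1406 | 0.0014 |
| 0.80 | 0.1600 | 0.0128 |
| 0.90 | 0.2025 | 0.0601 |
| 0.99 | 0.2450 | 0.1176 |

**Value penalty only.** Let $\gamma=0.9$ and $\sigma=10^{-3}$. The condition of [2] requires $\xi>900$. With $\eta=0$, the exact requirement for arbitrary data is $\xi>28.46\ldots$. With two equally likely actions, $\xi=1.28$ is enough for every $\sigma>0$.

### 5.2. Discussion

Theorem 2 contains Theorem 2 of [2], whose setting is an offline $(0,\sigma)$-regular CNE. Taking $\zeta=0$ in (6) gives $\eta_c\le\gamma-\xi\sigma$, which is negative under their hypotheses. Thus $\kappa\ge\xi\sigma-\gamma+\eta$, and their radius $\rho>r_{\max}/(\xi\sigma-\gamma-\eta)$ exceeds $r_{\max}/\kappa$. Since $\|v^*\|<\rho$, the limit also solves their fixed-point equation.

The threshold is exact for the class of environments, and an individual environment may need less regularization. The limit solves the regularized equation and can be substantially biased [12]. We make no claim about the quality of its greedy policy.

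## 6. Conclusion

We characterized the regularization that guarantees convergence of Q-learning with convergent features. A single scalar control problem supplies the Lyapunov argument, the extremal environments and the stability threshold for features that do not converge. Finite-time bounds remain to be established, as does the boundary case of Theorem 1 for $\delta>0$.

## Appendix A. Stochastic approximation

A *window* is a finite set $I$ of consecutive times with mass $\sum_{t\in I}\alpha_t\le1$. For a real sequence $(c_t)$ and a number $c$, write $c_t\preccurlyeq c$ if

$$\limsup_{s\to\infty}\ \sup_{\text{windows }I\subset[s,\infty)}\ \sum_{t\in I}\alpha_t(c_t-c)\le0 .$$

Write $c_t\succcurlyeq c$ if $-c_t\preccurlyeq-c$, and $c_t\approx c$ if both relations hold. These relations are preserved by sums and by multiplication by non-negative constants. We use three facts.

- **(A1)** If $c_t\to0$ or $\sum_t\alpha_tc_t$ converges, then $c_t\approx0$. By $L^2$ martingale convergence, this applies w.p.1 to martingale differences of bounded variance.
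- **(A2)** If $(\alpha_t)$ is non-increasing and $|c_t|\le C$, then $c_{t+1}-c_t\approx0$. Indeed, summation by parts bounds the sum over a window starting at $s$ by $2C\alpha_s$ in absolute value.
- **(A3)** Let $c_t(\cdot)$ be equi-Lipschitz functions on a compact set. If $c_t(e)\preccurlyeq c$ on a dense subset, then the relation holds uniformly on the whole set. This follows by taking finite nets.

**Lemma 1.** *In a CNE, w.p.1, $c(z_t)\approx\mathbb E_\nu[c]$ simultaneously for all real functions $c$ of a transition.*

**Proof.** There are finitely many transitions, so it suffices to treat indicators. In the offline case, subtract the conditional expectation and apply (A1) twice.

In the online case, the same argument gives

$$\mathbf 1\{z_t=(x,a,x')\}-\mathbf 1\{x_t=x\}\pi(a\mid x)P(x'\mid x,a)\approx0. \tag{7}$$

Let $\iota_t$ be the indicator row vector of $x_t$, and let $P_\pi$ be the limiting transition matrix. Summing (7) gives $\iota_{t+1}-\iota_tP_\pi\approx0$ coordinatewise. By (A2), $(\iota_t-d)(I-P_\pi)\approx0$.

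The map $w\mapsto w(I-P_\pi)$ is injective on vectors with zero sum. Otherwise, the positive and negative parts of a non-zero invariant vector would give two stationary laws. Applying a linear left inverse yields $\iota_t\approx d$, and (7) completes the proof. □

The next two lemmas are deterministic. In both, the maps $f_t:\mathbb R^K\to\mathbb R^K$ are equi-Lipschitz and $\sup_t\|f_t(0)\|<\infty$.

**Lemma 2.** *Let $w_{t+1}=w_t+\alpha_t(f_t(w_t)+M_t)$, where $\sum_t\alpha_tM_t$ converges. Suppose that, for all unit vectors $e$ and all $R\ge0$,*

$$e^Tf_t(Re)\le\min\{R,\rho\}\,G_t(e)+B_t(e),$$

*where $G_t$ and $B_t$ are uniformly bounded and equi-Lipschitz on the sphere. Suppose also that $G_t(e)\preccurlyeq-\kappa<0$ and $B_t(e)\preccurlyeq b$ for all $e$, with $0\le b<\kappa\rho$. Then $\limsup_t\|w_t\|\le b/\kappa$.*

**Proof.** Put $\varepsilon_t=\sum_{s\ge t}\alpha_sM_s$, which tends to zero. The sequence $w_t+\varepsilon_t$ follows the noiseless recursion with maps $f_t(\cdot-\varepsilon_t)$. These maps satisfy the hypotheses after adding $O(\|\varepsilon_t\|)$ to $B_t$. We may therefore assume $M_t=0$.

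Fix $R_*\in(b/\kappa,\rho)$ and a small $T\in(0,1/2]$. Partition all sufficiently large times into windows $I_j=[t_j,t_{j+1})$ of mass $\tau_j\in[T,2T]$. Set $R_j=\|w_{t_j}\|$ and $s_j=\sum_{t\in I_j}\alpha_t^2$. Constants $C$ below may depend on $R_*$, but not on $T$ or $j$. The discrete Gronwall inequality gives

$$\|w_t-w_{t_j}\|\le CT(1+R_j)\qquad(t_j\le t\le t_{j+1}).$$

If $R_j<R_*$, it follows that $R_{j+1}\le R_*+CT$.

Suppose that $R_j\ge R_*$. For small $T$, the displacement is at most $CTR_j\le R_j/2$. Put $e_t=w_t/\|w_t\|$ and $S_j=\min\{R_j,\rho\}\ge R_*$. On $I_j$,

$$\|e_t-e_{t_j}\|\le CT,\qquad |\min\{\|w_t\|,\rho\}-S_j|\le CTS_j,\qquad\|f_t(w_t)\|\le CR_j .$$

Apply the inequality $\|w+h\|\le\|w\|+w^Th/\|w\|+\|h\|^2/(2\|w\|)$ at each step of the window. Together with (A3), it yields

$$\begin{aligned}
R_{j+1}&\le(1+Cs_j)R_j+\sum_{t\in I_j}\alpha_t\big(S_jG_t(e_{t_j})+B_t(e_{t_j})\big)+CT\tau_jS_j\\
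&\le(1+Cs_j)R_j+\tau_j\big(b-(\kappa-CT-o(1))S_j\big),
\end{aligned}$$

where $o(1)\to0$ as $j\to\infty$ for fixed $T$. For small $T$ and large $j$, the last term is at most $-cT$, with $c=(\kappa R_*-b)/2>0$.

Since $\sum_js_j<\infty$, the products $\Pi_j=\prod_{i\ge j}(1+Cs_i)$ decrease to $1$. For large $j$, the two cases give

$$\Pi_{j+1}R_{j+1}\le\max\{\Pi_{j+1}(R_*+CT),\ \Pi_jR_j-cT\}.$$

Hence $\limsup_jR_j\le R_*+CT$. By the Gronwall bound, the same holds for $\limsup_t\|w_t\|$ with a larger $C$. Let $T\downarrow0$, and then let $R_*\downarrow b/\kappa$. □

**Lemma 3.** *Let $w_{t+1}=w_t+\alpha_tf_t(w_t)$ remain in a closed set $D$. If the first coordinate of $f_t$ satisfies $[f_t(w)]_1\succcurlyeq b>0$ for every $w\in D$, then $(w_t)$ is unbounded.*

**Proof.** Suppose the sequence is bounded, and take windows as above. On each window, $\|w_t-w_{t_j}\|\le CT$. By (A3), the first coordinate increases over $I_j$ by at least $\tau_j(b-CT-o(1))$. For small $T$, it therefore tends to infinity, a contradiction. □

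## Appendix B. Regularization thresholds: detailed proofs

For $y\in[0,1]^{\mathbb N_0}$, write

$$J_\zeta(y)=(1-p)\sum_{k\ge0}p^k(\gamma y_ky_{k+1}-\zeta y_k^2),\qquad\lambda(y)=(1-p)\sum_{k\ge0}p^ky_k^2 .$$

Thus $\Lambda_p(\zeta)=\max_yJ_\zeta(y)$.

### B.1. Proof of Proposition 1

We construct a maximizer $y^\zeta$, which we use again later. For $p=0$, maximizing $\gamma y_0y_1-\zeta y_0^2$ gives the stated value and

$$y^\zeta=(\min\{1,\gamma/(2\zeta)\},1,1,\dots),$$

where the first entry is $1$ if $\zeta=0$.

Let $p>0$. For a bounded sequence $c_k\ge1$, the inequality $2y_ky_{k+1}\le c_ky_k^2+y_{k+1}^2/c_k$ gives

$$J_\zeta(y)\le(1-p)\sum_{k\ge0}p^kD_ky_k^2,\qquad D_k=\frac\gamma2\Big(c_k+\frac1{pc_{k-1}}\Big)-\zeta, \tag{8}$$

with the convention $1/c_{-1}=0$. If $\zeta\ge\gamma/\sqrt p$, take $c_k=1/\sqrt p$. Then all $D_k\le0$, so $y^\zeta=0$ is optimal.

Now let $\zeta<\gamma/\sqrt p$. The sine addition formula gives

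$$u_{-1}=0,\qquad u_0=1,\qquad u_{k+1}=\frac{2\zeta}\gamma u_k-\frac{u_{k-1}}p .$$

Since $0<\theta\le\pi/2$, the first $k$ with $(k+1)\theta\ge\pi$ has $u_k\le0$. Hence $n$ is finite, $1=u_0<\dots<u_n$, and $(n+1)\theta<\pi$. Define

$$y_k^\zeta=u_{\min\{k,n\}}/u_n,\qquad c_k=y^\zeta_{k+1}/y^\zeta_k .$$

The recurrence shows that $D_k=0$ for $k<n$, and that $D_n=\frac\gamma2(1-u_{n+1}/u_n)\ge0$. For $k>n$,

$$D_k=D_\infty:=\frac\gamma2\Big(1+\frac1p\Big)-\zeta\ge\frac{\gamma(1-\sqrt p)^2}{2p}>0 .$$

Since $y_k^\zeta=1$ for $k\ge n$, the sequence $y^\zeta$ maximizes the right side of (8). It also attains equality there, by the choice of $c_k$. Therefore

$$\Lambda_p(\zeta)=p^n\big((1-p)D_n+pD_\infty\big).$$

Substituting $D_n=\frac\gamma2\big(1+u_{n-1}/(pu_n)\big)-\zeta$ gives (4).

Finally, $0\le D_n\le D_\infty\le\gamma/p$, so $\Lambda_p(\zeta)=\Theta(p^n)$. Put $\vartheta=(n+1)\theta\in(0,\pi)$. The inequality $u_{n+1}\le u_n$ reads $\sin(\vartheta+\theta)\le\sqrt p\sin\vartheta$. It forces $\vartheta+\theta>\pi/2$ and $(1-\sqrt p)\sin\vartheta\le\theta$. As $\theta\to0$, we obtain $\vartheta=\pi-O(\theta)$, and hence $n=\pi/\theta+O(1)$. □

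### B.2. Non-stationary dynamics: proof of Theorem 1

We start with the storage function.

**Lemma 4.** *For every $p$, $\delta$ and $\zeta$, there is a continuous $W:[0,1]\to[0,\infty)$ such that*

$$g(y,y')\le\Lambda_{p,\delta}(\zeta)+pW(y')-W(y)\qquad\text{for all }y,y'\in[0,1].$$

**Proof.** Let $U(y)$ be the maximum of $\sum_kp^kg(y_k,y_{k+1})$ subject to $y_0=y$. It is a maximum of equi-Lipschitz functions of $y$, so it is continuous. Prefixing $y$ to an optimal sequence from $y'$ gives $U(y)\ge g(y,y')+pU(y')$. Since $(1-p)\max U=\Lambda_{p,\delta}(\zeta)$, the function $W=\max U-U$ has the required property. □

We next put (1) in the form of Lemma 2. Define

$$f_t(v)=\Big(\bar r_t(x_t,a_t)+\gamma\max_{a'}\phi_t(x_t',a')^Tv-\xi\phi_t(x_t,a_t)^Tv\Big)\phi_t(x_t,a_t)-\eta v,$$

$$f_t^\rho(v)=f_t(\bar v)-\eta(v-\bar v),\qquad M_t=\big(r_t-\bar r_t(x_t,a_t)\big)\phi_t(x_t,a_t).$$

Then $v_{t+1}=v_t+\alpha_t(f_t^\rho(v_t)+M_t)$. Both families of maps are equi-Lipschitz and have norm at most $r_{\max}$ at the origin. By Assumption 1, $\sum_t\alpha_tM_t$ converges w.p.1.

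For a unit vector $e$, set

$$h_t=|\phi_t(x_t,a_t)^Te|,\qquad H_t'=\max_a|\phi_t(x_t',a)^Te|,\qquad G_t(e)=\gamma h_tH_t'-\xi h_t^2-\eta .$$

The functions $G_t$ are uniformly bounded and equi-Lipschitz. A difference of maxima is bounded in absolute value by the largest absolute difference. Hence, for all $w$ and all $R\ge0$,

$$e^T\big(f_t(w+Re)-f_t(w)\big)\le R\,G_t(e). \tag{9}$$

Taking $w=0$, and using $e^T(v-\bar v)\ge0$ for $v=Re$, we get

$$e^Tf_t^\rho(Re)\le\min\{R,\rho\}\,G_t(e)+r_{\max}. \tag{10}$$

**Part 1.** Take $W$ from Lemma 4 with $\zeta=\xi$. Fix $e$, and let $H_t=\max_a|\phi_t(x_t,a)^Te|$. An action attaining this maximum can be selected $\mathcal F_t$-measurably, and it is played with conditional probability at least $p$. Since $W\ge0$,

$$\mathbb E[W(h_t)\mid\mathcal F_t]\ge pW(H_t).$$

The bound on the feature increments gives $H_t'\le\min\{1,H_{t+1}+\delta\}+o(1)$. Consequently,

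$$\begin{aligned}
G_t(e)&\le g(h_t,H_{t+1})-\eta+o(1)\\
&\le-\kappa+p\big(W(H_{t+1})-W(H_t)\big)+\big(\mathbb E[W(h_t)\mid\mathcal F_t]-W(h_t)\big)+o(1).
\end{aligned}$$

By (A1) and (A2), $G_t(e)\preccurlyeq-\kappa$ w.p.1. This holds simultaneously on a countable dense set of directions, and so for all directions by (A3). Lemma 2, applied with (10) and $b=r_{\max}$, proves the claim.

**Part 2.** Choose a sequence $y$ whose objective in (3), at $\zeta=\xi$, exceeds $\eta$. Replacing $y_k$ by $y_N$ for $k>N$ changes the objective by $O(p^N)$. We may thus assume that $y$ is eventually constant, with objective $J>\eta$. Build the ladder on $y$. By (5), $\gamma\mathbb E[y_\ell]\ge J>0$.

Add to the state a bit $i$ that starts at $0$ and flips at each transition. Let the first feature be

$$[\phi_t((k,i),a)]_1=\begin{cases}\psi(k,a),& i\equiv t\pmod 2,\\ \min\{1,\psi(k,a)+\delta\},&\text{otherwise},\end{cases}$$

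and let the other features be zero. The increments are at most $\delta$. The current state always falls in the first case, and the next state in the second.

Choose $t_0$ such that $\alpha_t(\xi+\eta)\le1$ for $t\ge t_0$, and replace $\phi_t$ by zero for $t<t_0$. Then $v_{t_0}=0$, and the iterates remain in $D=\{(R,0,\dots,0):R\ge0\}$. For $v\in D$ and $t\ge t_0$,

$$[f_t(v)]_1\ge y_{\ell_t}+[v]_1\big(g(y_{\ell_t},y_{\ell_t+1})-\eta\big).$$

Apply Lemma 1 to the ladder without the bit. With (5), it gives

$$[f_t(v)]_1\succcurlyeq\mathbb E[y_\ell]+[v]_1(J-\eta)\ge\mathbb E[y_\ell]>0 .$$

The rewards are deterministic, so $M_t=0$ and Lemma 3 applies. □

### B.3. Non-stationary features: proof of Theorem 2

**Lemma 5.** *Let $\nu$ be $p$-covered, let $h:\mathcal X\times\mathcal A\to[0,1]$, and let $H(x)=\max_ah(x,a)$. For every $\zeta\ge0$,*

$$\mathbb E_\nu[\gamma h(x,a)H(x')-\zeta h(x,a)^2]\le\Lambda_p(\zeta).$$

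**Proof.** Take $W$ from Lemma 4 with $\delta=0$. Keeping one maximizing action per state, and using $W\ge0$, gives $\mathbb E_\mu[W(h)]\ge p\,\mathbb E_{\mu'}[W(H)]$. Now take expectations in Lemma 4. □

**Lemma 6.** *We have $\eta_c=\max\{J_\xi(y):\sigma\le\lambda(y)\le\bar\sigma\}$. The maximum is attained at one of the sequences $y^\zeta$ from Appendix B.1.*

**Proof.** For every feasible $y$ and every $\zeta\ge0$,

$$J_\xi(y)=J_\zeta(y)+(\zeta-\xi)\lambda(y)\le\Lambda_p(\zeta)+\max_{s\in\{\sigma,\bar\sigma\}}(\zeta-\xi)s. \tag{11}$$

Thus $J_\xi(y)\le\eta_c$. It remains to find $\zeta$ such that $y^\zeta$ is feasible and gives equality in (11).

We claim that $L(\zeta)=\lambda(y^\zeta)$ is continuous, equals $1$ at zero, and tends to $0$ at infinity. This is immediate for $p=0$. For $p>0$, the sequence $y^0$ is identically one, and $y^\zeta=0$ for $\zeta\ge\gamma/\sqrt p$. So only continuity needs proof.

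For $\zeta<\gamma/\sqrt p$, the ratios from Appendix B.1 satisfy

$$c_k=\max\Big\{1,\ \frac{2\zeta}\gamma-\frac1{pc_{k-1}}\Big\}.$$

For $k\le n$, this is the recurrence for $u_k$. For $k>n$, it follows from $2/\sqrt p-1/p\le1$. By induction, each $c_k$ is continuous in $\zeta$. The bound $n<\pi/\theta$ shows that $y_k^\zeta=\prod_{j\ge k}c_j^{-1}$ is locally a finite product, so it is continuous too.

As $\zeta\uparrow\gamma/\sqrt p$, each $u_k$ tends to $(k+1)p^{-k/2}$, which is strictly increasing and unbounded in $k$. Hence $n\to\infty$, $u_n\to\infty$ and $y_k^\zeta\to0$ for each $k$. Dominated convergence proves the claim.

We now choose $\zeta$, using the intermediate value theorem in the last two cases.

- If $L(\xi)\in[\sigma,\bar\sigma]$, take $\zeta=\xi$.
- If $L(\xi)<\sigma$, take $\zeta<\xi$ with $L(\zeta)=\sigma$.
- If $L(\xi)>\bar\sigma$, take $\zeta>\xi$ with $L(\zeta)=\bar\sigma$. This is possible because $\bar\sigma\ge1/K>0$.

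In each case, $y^\zeta$ is feasible and (11) is an equality. □

**Part 1.** Fix a sample path on which the limits exist and are regular, $\sum_t\alpha_tM_t$ converges, and Lemma 1 holds. The rest of the argument is deterministic, so random limits cause no difficulty. Let

$$F(v)=\mathbb E_\nu\Big[\big(r(x,a)+\gamma\max_{a'}\phi(x',a')^Tv\big)\phi(x,a)\Big]-(\xi\Sigma+\eta I)v .$$

The zeros of $F$ are the solutions of (2). For a unit vector $e$, put $h(x,a)=|\phi(x,a)^Te|$ and

$$G(e)=\mathbb E_\nu[\gamma h(x,a)H(x')-\xi h(x,a)^2]-\eta .$$

Lemma 5 gives $G(e)\le\Lambda_p(\zeta)+(\zeta-\xi)e^T\Sigma e-\eta$ for every $\zeta\ge0$. Since $e^T\Sigma e\in[\sigma,\bar\sigma]$, we obtain $G(e)\le\eta_c-\eta=-\kappa$. The argument for (9) then shows that

$$(v-w)^T\big(F(v)-F(w)\big)\le-\kappa\|v-w\|^2 .$$

As $F$ is Lipschitz, the map $v\mapsto v+\varepsilon F(v)$ is a contraction for small $\varepsilon>0$. Therefore $F$ has a unique zero $v^*$. Taking $v=v^*$ and $w=0$ gives $\|v^*\|\le r_{\max}/\kappa$.

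By Lemma 1, (A1), and the convergence of $\phi_t$ and $\bar r_t$,

$$G_t(e)\approx G(e)\quad\text{for all }e,\qquad f_t(v^*)\approx F(v^*)=0 .$$

Lemma 2 and (10) now give $\limsup_t\|v_t\|\le r_{\max}/\kappa<\rho$. The projection is thus inactive from some time on. From that time, $w_t=v_t-v^*$ follows the recursion with maps $f_t(v^*+\cdot)$. By (9),

$$e^Tf_t(v^*+Re)\le R\,G_t(e)+e^Tf_t(v^*).$$

Apply Lemma 2 again, with infinite radius, $B_t(e)=e^Tf_t(v^*)$ and $b=0$. It gives $v_t\to v^*$.

**Part 2.** Take $y=y^\zeta$ from Lemma 6, and write $\lambda=\lambda(y)$. Then $J_\xi(y)=\eta_c\ge\eta$ and $\lambda\in[\sigma,\bar\sigma]$.

*Case $\lambda>0$.* The sequence $y$ is non-decreasing and eventually equal to $1$. Build the ladder on it. If $K=1$, let $\phi=\psi$. If $K>1$, add to the state a vector $\omega\in\{-1,1\}^{K-1}$, drawn uniformly and independently at each transition, and set

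$$\phi((k,\omega),a)=\Big(\psi(k,a),\ \sqrt{\tfrac{1-\psi(k,a)^2}{K-1}}\;\omega\Big).$$

These features have norm at most one. Under the stationary law, $\Sigma$ is diagonal. Its first entry is $\lambda\ge\sigma$, and any other entries equal $(1-\lambda)/(K-1)\ge\sigma$. The environment is therefore $(p,\sigma)$-regular, whether we follow its trajectory or sample independently from its stationary law.

The signs at the current and next states are centered and independent of the level. Replacing the maximum in $F$ by the climb action, and using (5), gives

$$[F(v)]_1\ge\mathbb E[y_\ell]+[v]_1\big(J_\xi(y)-\eta\big).$$

Replacing it by a reset gives

$$[F(v)]_1\ge\mathbb E[y_\ell]+[v]_1\big(\gamma y_0\mathbb E[y_\ell]-\xi\lambda-\eta\big).$$

The coefficient of $[v]_1$ is non-negative in the first bound. It is non-positive in the second, because $y_0\mathbb E[y_\ell]\le\lambda$ and $\gamma<\xi$. Choosing the bound according to the sign of $[v]_1$, we obtain

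$$[F(v)]_1\ge\mathbb E[y_\ell]\ge\lambda>0\qquad\text{for every }v\in\mathbb R^K .$$

So (2) has no solution. Here $M_t=0$, and Lemma 1 gives $f_t(v)\approx F(v)$ for all $v$. By Lemma 3 with $D=\mathbb R^K$, the iterates are unbounded w.p.1.

*Case $\lambda=0$.* This forces $\sigma=0$ and $y=0$. Hence $\eta_c=0$ and $\eta=0$. Take one state, uniformly chosen actions and unit rewards. For all actions, let

$$\phi_t=(\varepsilon_t,0,\dots,0),\qquad\varepsilon_t=\Big(1+\sum_{s\le t}\alpha_s\Big)^{-1}.$$

This is a $(p,0)$-regular CNE, and $\sum_t\alpha_t\varepsilon_t=\infty$ by the Abel–Dini theorem. The first coordinate of $v_t$ has increments

$$\alpha_t\varepsilon_t\big(1-(\xi-\gamma)\varepsilon_t[v_t]_1\big).$$

If the iterates were bounded, these increments would eventually exceed $\alpha_t\varepsilon_t/2$. Their sum would then diverge, a contradiction. □

### B.4. Proof of Corollary 1

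For assertion 1, apply Lemma 6 with $J_\xi(y)=\gamma y_0y_1-\xi y_0^2$ and $\lambda(y)=y_0^2$.

For assertion 2, the objective in (6) is $\Lambda_p(\zeta)+\max\{0,\zeta-\xi\}$. Since $\Lambda_p$ is non-increasing and $1$-Lipschitz, this is minimized at $\zeta=\xi$.

For assertion 3, the objective in (6) is non-negative when $\zeta\ge\xi$. Otherwise it equals $\Lambda_p(\zeta)-(\xi-\zeta)\sigma$. This proves the criterion $\xi>\xi_c$. For $p=0$, Proposition 1 gives the minimizer $\zeta=\gamma/(2\sqrt\sigma)$ and the value $\gamma/\sqrt\sigma$. For $p>0$, taking $\zeta=\gamma/\sqrt p$ gives the upper bound.

For the expansion, it suffices to consider $\zeta=(\gamma/\sqrt p)\cos\theta$. Let $\theta_\sigma=\pi\log p/\log\sigma$, so that $p^{\pi/\theta_\sigma}=\sigma$, and fix $\varepsilon\in(0,1)$. By Proposition 1 and monotonicity, $\Lambda_p(\zeta)/\sigma\to\infty$ uniformly over $\theta\ge(1+\varepsilon)\theta_\sigma$. At $\theta=(1-\varepsilon)\theta_\sigma$, the same ratio is $O(\sigma^{\varepsilon/(1-\varepsilon)})=o(\theta_\sigma^2)$. Hence, for small $\sigma$,

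$$\cos((1+\varepsilon)\theta_\sigma)\le\frac{\sqrt p}{\gamma}\,\xi_c\le\cos((1-\varepsilon)\theta_\sigma)+o(\theta_\sigma^2).$$

Expand the cosines and let $\varepsilon\downarrow0$. □

## References

[1] L. Baird, Residual algorithms: reinforcement learning with function approximation, in: International Conference on Machine Learning, 1995.

[2] D.S. Carvalho, P.A. Santos, F.S. Melo, Reinforcement learning in convergently non-stationary environments: feudal hierarchies and learned representations, Artif. Intell. 347 (2025) 104382.

[3] Z. Chen, S. Zhang, T.T. Doan, J.-P. Clarke, S.T. Maguluri, Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning, Automatica 146 (2022).

[4] R.B. Diddigi, C. Kamanchi, S. Bhatnagar, A convergent off-policy temporal difference algorithm, arXiv:1911.05697, 2019.

[5] A.D. Kara, Reinforcement learning with function approximation for non-Markov processes, arXiv:2601.00151, 2026.

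[6] S. Khodadadian, Stochastic tracking of drifting affine fixed points, arXiv:2610.25699, 2026.

[7] H.J. Kushner, D.S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, 1978.

[8] D. Lee, H.-D. Lim, A switching system theory of Q-learning with linear function approximation, arXiv:2605.11021, 2026.

[9] H.-D. Lim, D. Lee, Regularized Q-learning, in: Advances in Neural Information Processing Systems, 2024.

[10] X. Liu, Z. Xie, S. Zhang, Linear Q-learning does not diverge in $L^2$: convergence rates to a bounded set, arXiv:2501.19254, 2025.

[11] V. Mahadevan, C. Chen, S.D. Liu, S. Zhang, Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning, arXiv:2605.31172, 2026.

[12] G. Manek, J.Z. Kolter, The pitfalls of regularization in off-policy TD learning, in: Advances in Neural Information Processing Systems, 2022.

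[13] M. Manenti, A. Iannelli, Convergence and stability of Q-learning in hierarchical reinforcement learning, arXiv:2511.17351, 2025.

[14] F.S. Melo, S.P. Meyn, M.I. Ribeiro, An analysis of reinforcement learning with function approximation, in: International Conference on Machine Learning, 2008.

[15] S. Meyn, Stability of Q-learning through design and optimism, arXiv:2307.02632, 2023.

[16] I. Schur, Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen, J. Reine Angew. Math. 140 (1911) 1–28.

[17] J.N. Tsitsiklis, B. Van Roy, Feature-based methods for large scale dynamic programming, Mach. Learn. 22 (1996) 59–94.

[18] J.C. Willems, Dissipative dynamical systems part I: general theory, Arch. Ration. Mech. Anal. 45 (1972) 321–351.

[19] H. Yang, H.-D. Lim, D. Lee, Periodic regularized Q-learning, arXiv:2602.03301, 2026.

[20] S. Zhang, H. Yao, S. Whiteson, Breaking the deadly triad with a target network, in: International Conference on Machine Learning, 2021.
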